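\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{\small\bf LOWER BOUNDS FOR CONVEX CRITERIA FOR THE AUBIN PROPERTY OVER ISOTONE PROJECTION CONES AND POLYHEDRAL SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the number of systems needed to verify the Aubin property of a polyhedral variational inequality whose derivative in the parameter is surjective. Each system asks whether a nonzero vector, paired with its image under the Jacobian or under its transpose, lies in a convex set chosen independently of the Jacobian. The sets are otherwise arbitrary, and the answers may be combined by any logical rule. If the critical cone has $f\ge2$ faces, we prove that at least $f/2$ systems are necessary and that $f-1$ suffice.

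As an application, we consider complementarity problems over isotone projection cones with $d\ge1$ degenerate indices, for which a recent coderivative criterion of Hien uses $3^d$ systems. The optimal number is exactly $2^{d-1}$. For $d\ge3$, this optimum cannot be reached by deleting systems from the coderivative criterion.
\end{abstract}

\section{Introduction}

The Aubin property is a basic form of Lipschitzian stability for variational inequalities and complementarity problems. Much of its usefulness comes from the fact that it can be checked at the reference point. By the Mordukhovich criterion, one has to show that certain systems in a vector $v$ and its image $M^Tv$ under the transposed Jacobian have no nonzero solution; see \cite{DR14}.

For polyhedral sets these systems are known explicitly. The critical face condition of Dontchev and Rockafellar \cite{DR96} has one linear system for each nested pair of faces of the critical cone, and it is equivalent to Robinson's coherent orientation condition \cite{R92}. Recently, Hien \cite{H26} computed the coderivatives of the projection onto an isotone projection cone, extending the formulas of \cite{HQ} for the orthant. The resulting criterion has $3^d$ linear systems, where $d$ is the number of degenerate indices. General latticial cones and polyhedral sets are proposed there for further study.

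We ask how short such a list can be. At the vertex of the orthant, stability means that all principal minors of $M$ are positive. The classical sign reversal theorem \cite{FP62,GN65} expresses this through $2^{n-1}$ linear systems. Far fewer tests suffice if each may be a uniqueness question for a linear complementarity problem \cite{Mu71,T73,K82}, but such tests are not convex. In the opposite direction, Coxson \cite{C94} proved co-NP-completeness. This is a conditional obstruction, and it does not apply to systems of unrestricted size. The closest unconditional result known to us is that of Kreinovich \cite{Kr05}, who showed that Rohn's list of vertex tests for interval matrices cannot be shortened. We know of no earlier bound that covers arbitrary convex systems.

Our main result is such a bound. Suppose that the derivative in the parameter is surjective and that the critical cone has $f\ge2$ faces. We allow all systems $(v,Mv)\in T$ or $(v,M^Tv)\in T$, with $v\ne0$ and with $T$ convex and independent of $M$. If the solvability of $m$ such systems determines the Aubin property, by whatever rule, then $m\ge f/2$. The proof attaches a probability measure to the boundary of the set of stable Jacobians for each nonzero face. A monotonicity argument then shows that one system can account for total mass at most two. The bound is always correct within a factor of two. It is asymptotically exact for cones over simple or simplicial polytopes of growing dimension.

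For isotone projection cones, and for all latticial cones, it follows that the optimal number of systems is $2^{d-1}$ when $d\ge1$. The upper bound here is the sign reversal theorem, and the lower bound is our contribution. We also estimate how many of the $3^d$ systems of \cite{H26} must be kept if no new ones are allowed. For $d\ge2$, this number lies between $\frac35(2^d-1)$ and $2^d-1$. For $d\ge12$, the upper estimate can be lowered by a constant factor.

Section 2 fixes the setting. Section 3 proves the bounds for polyhedral sets, and Section 4 applies them to isotone projection cones. Section 5 lists the questions that remain open.

\section{Preliminaries}

Put $N:=\{1,\dots,n\}$. Convex cones contain the origin. The closure, relative interior and polar of a convex cone $T$ are denoted by $\overline T$, $\ri T$ and $T^\circ$. For a subspace $V\subset\R^n$ and $M\in\R^{n\times n}$, let
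\[
\Lambda_V:=V\times V^\perp,\qquad \Delta_V(M):=\det(E^TME),
\]
where the columns of $E$ are an orthonormal basis of $V$, and $\Delta_{\{0\}}:=1$. Any other basis gives a positive multiple of $\Delta_V$. We have $\Delta_V(M^T)=\Delta_V(M)$, and this number vanishes exactly when $(x,Mx)\in\Lambda_V$ for some $x\neq0$. The standard Gaussian probability measure on $\Lambda_V$ is denoted by $\gamma_V$, and we write $\gamma_V(Z)$ for $\gamma_V(Z\cap\Lambda_V)$.

Let $K\subset\R^n$ be a polyhedral convex set, with tangent and normal cones $T_K$ and $N_K$. For a continuously differentiable $F:\R^l\times\R^n\to\R^n$, consider the solution mapping
\[
\mathcal S(p):=\{x\mid 0\in F(p,x)+N_K(x)\}.
\]
When $K$ is a cone, this inclusion is a complementarity problem. Fix $\bar x\in\mathcal S(\bar p)$. The mapping $\mathcal S$ has the \emph{Aubin property} around $(\bar p,\bar x)$ if, for some $c\ge0$,
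\[
\operatorname{dist}(x,\mathcal S(p'))\le c\|p-p'\|
\]
for all $p,p'$ near $\bar p$ and all $x\in\mathcal S(p)$ near $\bar x$. Throughout, we assume that $F'_p(\bar p,\bar x)$ is surjective. The Jacobian and the \emph{critical cone} are
\[
M:=F'_x(\bar p,\bar x),\qquad C:=T_K(\bar x)\cap F(\bar p,\bar x)^\perp .
\]
Every matrix $M$ occurs with a given $C$, as affine mappings $F$ show.

Let $\mathcal V(C)$ be the set of linear spans of the nonempty faces of $C$. Distinct faces have distinct spans, so $f(C):=|\mathcal V(C)|$ is the number of faces. If $C$ is not a subspace, then $f(C)$ is even by Euler's relation.

\begin{Lemma}[see \cite{DR96,DR14,R92}]\label{coherent}
The mapping $\mathcal S$ has the Aubin property around $(\bar p,\bar x)$ if and only if the numbers $\Delta_V(M)$, $V\in\mathcal V(C)$, are all positive or all negative.
\end{Lemma}

A matrix satisfying this condition will be called \emph{stable} for $C$.

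\begin{Definition}\label{model}
A \emph{convex system} is a condition of one of the forms
\[
(v,Mv)\in T\quad\text{(direct)},\qquad (v,M^Tv)\in T\quad\text{(adjoint)},
\]
where $T\subset\R^{2n}$ is a convex set independent of $M$. The system is \emph{solvable} if some $v\ne0$ satisfies it. Its \emph{outcome} at $M$ records whether it is solvable.

A finite list of convex systems is a \emph{criterion} on $\mathcal D\subset\R^{n\times n}$ if any two matrices in $\mathcal D$ with the same outcomes are both stable or both unstable. The least length of a criterion on $\R^{n\times n}$ is denoted by $\kappa(C)$.
\end{Definition}

This definition permits strict inequalities, semidefinite constraints and any number of auxiliary variables. Replacing $T$ by $\{0\}\cup\bigcup_{t>0}tT$ changes no outcome, so we always take $T$ to be a convex cone.

We next recall the sign reversal theorem in a convenient form. Given a basis $b_1,\dots,b_n$, put $V_S:=\spn\{b_i\mid i\in S\}$ and write
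\[
v=\sum_{i\in N}\xi_ib_i,\qquad \eta_i:=\la M^Tv,b_i\ra .
\]
For disjoint $A,L\subset N$, the family $Q(A,L):=\{S\mid A\subset S\subset A\cup L\}$ is a \emph{cube} of dimension $|L|$. With this cube and $\sigma\in\{\pm1\}^L$ we associate the linear system
\begin{equation}\label{cube}
\eta_i=0\ \ (i\in A),\qquad \xi_i=0\ \ (i\notin A\cup L),\qquad
\sigma_i\xi_i\ge0\ge\sigma_i\eta_i\ \ (i\in L).
\end{equation}

\begin{Lemma}[cf.\ \cite{FP62,GN65}]\label{reversal}
The numbers $\Delta_{V_S}(M)$, $S\in Q(A,L)$, are all positive or all negative if and only if \eqref{cube} is unsolvable for every $\sigma$. If $L\neq\emptyset$, it suffices to use $2^{|L|-1}$ sign vectors, one from each pair $\pm\sigma$.
\end{Lemma}

\begin{proof}
Let $B$ have columns $b_i$ and put $R:=B^TM^TB$, so that $\eta=R\xi$. Consider
\[
g(\theta):=\det(\Theta R+\Id-\Theta),\qquad \Theta:=\operatorname{diag}\theta,
\]
where $\theta_i=1$ on $A$, $\theta_i\in[0,1]$ on $L$, and $\theta_i=0$ elsewhere. The inequality $\xi_i\eta_i\le0$ holds exactly when $\theta_i\eta_i+(1-\theta_i)\xi_i=0$ for some $\theta_i\in[0,1]$. Hence some system \eqref{cube} is solvable if and only if $g$ has a zero.

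At the indicator vector of $S$, the value of $g$ is the principal minor of $R$ on $S$, which is a positive multiple of $\Delta_{V_S}(M)$. Since $g$ is affine in each variable, its range is the convex hull of these values. This proves the equivalence. The last assertion follows by changing $v$ to $-v$.
\end{proof}

\section{Bounds for Convex Stability Criteria over Polyhedral Sets}

We first construct matrices at which a prescribed determinant changes sign. For $w\ne0$ and $r\perp w$, set
\[
M_{w,r}:=\Id+\frac{rw^T-wr^T-ww^T}{\|w\|^2}.
\]
Then $M_{w,r}w=r$ and $M_{w,r}^T=M_{w,-r}$. Moreover,
\begin{equation}\label{psd}
\la x,M_{w,r}x\ra\ge0,\quad\text{with equality only for }x\in\R w.
\end{equation}

\begin{Lemma}\label{boundary}
If $(w,r)\notin\Lambda_V$, then $\Delta_V(M_{w,r})>0$. If $(w,r)\in\Lambda_V$, then $E^TM_{w,r}E$ has a one-dimensional kernel, and $\Delta_V(M_{w,r}-\varepsilon ww^T)<0$ for all $\varepsilon>0$.
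\end{Lemma}

\begin{proof}
If $(x,M_{w,r}x)\in\Lambda_V$, then $x\in\R w$ by \eqref{psd}. Thus the kernel has dimension one if $(w,r)\in\Lambda_V$, and is trivial otherwise. The function $\varepsilon\mapsto\Delta_V(M_{w,r}-\varepsilon ww^T)$ is affine. It is positive for $\varepsilon<0$, because the matrix then has a positive definite symmetric part. Both sign assertions follow.
\end{proof}

Fix a subspace $V\ne\{0\}$, and let $\Sigma_V$ be the set of matrices $M$ for which $E^TME$ has a one-dimensional kernel. The adjugate of $E^TME$ is nonzero there, so $\Sigma_V$ is a smooth hypersurface across which $\Delta_V$ changes sign. For $M\in\Sigma_V$, choose nonzero $w,y\in V$ with $Mw,M^Ty\in V^\perp$. The lines
\[
\ell(M):=\R(w,Mw),\qquad \ell^*(M):=\R(-M^Ty,y)
\]
are well defined and depend continuously on $M\in\Sigma_V$. We say that a convex cone $T\subset\R^{2n}$ \emph{touches} at $M$ if
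\[
\ell(M)\cap\overline T\ne\{0\}\qquad\text{and}\qquad \ell^*(M)\cap T^\circ\ne\{0\}.
\]
The set of such $M$ is closed in $\Sigma_V$. The next lemma shows that a system must touch in order to distinguish the two sides of the hypersurface.

\begin{Lemma}\label{touch}
Suppose that $T$ does not touch at $M_1\in\Sigma_V$, and let $U$ be an open neighborhood of $M_1$. Then there is an open set $U'\subset U$ meeting $\Sigma_V$ such that the direct system given by $T$ has constant outcome on a dense open subset of $U'$.
\end{Lemma}

\begin{proof}
Let $\Gamma(M):=\{(v,Mv)\mid v\in\R^n\}$, so that $\Gamma(M)^\perp=\{(-M^Ty,y)\mid y\in\R^n\}$. By compactness of the unit sphere, the sets
\[
\mathcal A:=\{M\mid\Gamma(M)\cap\overline T=\{0\}\},\qquad
\mathcal B:=\{M\mid\Gamma(M)^\perp\cap T^\circ=\{0\}\}
\]
are open. On $\mathcal A$ the system is unsolvable.

The outcome is also constant on $\mathcal B$. Indeed, for $M\in\mathcal B$ the convex cone $\Gamma(M)+T$ has trivial polar and therefore equals $\R^{2n}$. If $T$ is a subspace, this gives $\dim(\Gamma(M)\cap T)=\dim T-n$, independently of $M$. Otherwise $0\notin\ri T$, while $0\in\ri(\Gamma(M)+T)=\Gamma(M)+\ri T$, so the system is solvable.

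It thus suffices to show that one of $\mathcal A,\mathcal B$ is dense or meets $U\cap\Sigma_V$. We may then take $U'=U$ in the first situation, and the intersection of $U$ with that set in the second.

\medskip\noindent\textbf{Case 1: $\ell(M_1)\cap\overline T=\{0\}$.}
Shrink $U$ so that this relation holds throughout $U\cap\Sigma_V$ and all zeros of $\Delta_V$ in $U$ belong to $\Sigma_V$. Put $W:=\spn T$. If $\dim W\le n$, then a generic $n$-dimensional subspace meets $W$ trivially, so $\mathcal A$ is dense.

Suppose that $\dim W>n$. The closed semialgebraic set
\[
\mathcal E:=\{M\mid\Gamma(M)^\perp\cap W^\perp\ne\{0\}\}
\]
is empty or has dimension at most $n^2-2$. To see this, note that a line in $W^\perp$ depends on at most $n-2$ parameters. For each such line, the matrices $M$ for which $\Gamma(M)^\perp$ contains it form an empty set or an affine space of codimension $n$. Hence we can choose $M_2\in(U\cap\Sigma_V)\setminus\mathcal E$.

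If $M_2\in\mathcal A$, we are done. Otherwise $(v,M_2v)\in\overline T$ for some $v\ne0$. Write $\ell(M_2)=\R(w,M_2w)$. Then $v\notin\R w$, so there is $a\perp w$ with $\la a,v\ra\ne0$. Choose $(v',s')\in\ri T$ so close to $(v,M_2v)$ that
\[
M_3:=M_2+\frac{(s'-M_2v')a^T}{\la a,v'\ra}
\]
belongs to $U\setminus\mathcal E$. Since $M_3w=M_2w\in V^\perp$, we have $M_3\in\Sigma_V$. Since $M_3v'=s'$, every element of $\Gamma(M_3)^\perp\cap T^\circ$ is orthogonal to a relative interior point of $T$. It therefore lies in $W^\perp$, and it is zero because $M_3\notin\mathcal E$. Thus $M_3\in\mathcal B\cap U\cap\Sigma_V$.

\medskip\noindent\textbf{Case 2: $\ell^*(M_1)\cap T^\circ=\{0\}$.}
The orthogonal map $O(y,s):=(-s,y)$ sends $\Gamma(M^T)$ to $\Gamma(M)^\perp$ and $\ell(M^T)$ to $\ell^*(M)$. Replacing $M$ by $M^T$ and $T$ by $O^{-1}T^\circ$ preserves $\Sigma_V$ and interchanges $\mathcal A$ and $\mathcal B$. Case 1 now applies.
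\end{proof}

For $z=(w,r)\in\R^{2n}$, write $z^\sharp:=(r,w)$, and define the closed cones
\[
Z^\pm(T):=\{z\in\overline T\mid\pm z^\sharp\in T^\circ\},\qquad Z(T):=Z^+(T)\cup Z^-(T).
\]
If $z\in\Lambda_V$ and $w\ne0$, then $\ell(M_{w,r})=\R z$ and $\ell^*(M_{w,r})=\R z^\sharp$. Consequently,
\begin{equation}\label{contact}
T\text{ touches at }M_{w,r}\quad\Longleftrightarrow\quad z\in Z(T)\cup(-Z(T)).
\end{equation}

The following estimate limits how often a single cone can touch. Its proof uses Minty's parametrization of monotone sets \cite{Mi62}.

\begin{Lemma}\label{packing}
For every convex cone $T\subset\R^{2n}$ and every finite set $\mathcal V$ of subspaces of $\R^n$,
\[
\sum_{V\in\mathcal V}\gamma_V(Z(T))\le1.
\]
\end{Lemma}

\begin{proof}
Write $Z^\pm:=Z^\pm(T)$. For $z=(w,r)\in\Lambda_V$ and $z'=(w',r')\in\Lambda_{V'}$, we have
\begin{equation}\label{minty}
\la w-w',r-r'\ra=-\la z^\sharp,z'\ra=-\la z'^\sharp,z\ra .
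\end{equation}
If $z,z'\in Z^+$, this number is nonnegative. In that case $w+r=w'+r'$ forces $z=z'\in\Lambda_V\cap\Lambda_{V'}$.

The map $(w,r)\mapsto w+r$ is an isometry of each $\Lambda_V$ onto $\R^n$. For $V\ne V'$, the intersection $\Lambda_V\cap\Lambda_{V'}$ has dimension less than $n$. The images of the sets $Z^+\cap\Lambda_V$ therefore overlap only in null sets, and $\sum_V\gamma_V(Z^+)\le1$. Using $(w,r)\mapsto w-r$ in the same way, we obtain $\sum_V\gamma_V(Z^-)\le1$.

If either sum vanishes, the proof is finished. Otherwise, take any $V,V'$ with $\gamma_V(Z^+)>0$ and $\gamma_{V'}(Z^-)>0$. For $z\in Z^+\cap\Lambda_V$ and $z'\in Z^-\cap\Lambda_{V'}$, the number \eqref{minty} is both nonnegative and nonpositive. These two sets span $\Lambda_V$ and $\Lambda_{V'}$, respectively, so
\[
\Lambda_{V'}\subset(V^\perp\times V)^\perp=\Lambda_V.
\]
Hence $V'=V$. Both sums are thus carried by one and the same subspace, and the assertion follows from $\gamma_V(Z(T))\le1$.
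\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $C\subset\R^n$ be a polyhedral cone that is not a subspace. If $m$ convex systems form a criterion on a dense set of matrices, then $m\ge f(C)/2$. In particular, $\kappa(C)\ge f(C)/2$.
\end{Theorem}

\begin{proof}
Let the systems be given by the cones $T_1,\dots,T_m$. Fix a nonzero $V\in\mathcal V(C)$. We say that system $j$ touches at $M\in\Sigma_V$ if $T_j$ touches at $M$ in the direct case, or at $M^T$ in the adjoint case. By transposition, Lemma~\ref{touch} applies to both kinds of system.

For $\gamma_V$-almost every $(w,r)$, we have $w\ne0$ and $(w,r)\notin\Lambda_{V'}$ for all other $V'\in\mathcal V(C)$. Fix such a pair. By Lemma~\ref{boundary}, $M_{w,r}\in\Sigma_V$, and all the other determinants $\Delta_{V'}$ are positive on an open neighborhood $U_0$ of $M_{w,r}$. There is at least one such determinant. A matrix in $U_0$ is therefore stable exactly when $\Delta_V$ is positive there.

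We claim that some system touches at $M_{w,r}$. If not, shrink $U_0$ so that no system touches at any point of $U_0\cap\Sigma_V$. Successive applications of Lemma~\ref{touch} give open sets
\[
U_0\supset U_1\supset\dots\supset U_m,
\]
all meeting $\Sigma_V$, such that the $j$th outcome is constant on a dense open subset of $U_j$. All outcomes are then constant on a dense open subset $U^*$ of $U_m$. Since $\Delta_V$ takes both signs on $U_m$, the set $U^*$ contains a nonempty open set of stable matrices and a nonempty open set of unstable ones. Both meet the given dense set, contrary to the definition of a criterion. This proves the claim.

The reflections $(w,r)\mapsto(\pm w,\pm r)$ preserve $\gamma_V$. The claim, \eqref{contact} and the identity $M_{w,r}^T=M_{w,-r}$ therefore give
\[
1\le2\sum_{j=1}^m\gamma_V(Z(T_j)).
\]
Summing over the nonzero $V\in\mathcal V(C)$ and applying Lemma~\ref{packing}, we obtain $f(C)-1\le2m$. As $f(C)$ is even, $m\ge f(C)/2$.
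\end{proof}

\begin{Remark}\label{products}
(i) For $T=C\times C^\circ$ and $\mathcal V=\mathcal V(C)$, equality holds in Lemma~\ref{packing}. This is the known identity that the conic intrinsic volumes sum to one; see \cite{Mc75}.

(ii) Some restriction on the number of products with $M$ in Definition~\ref{model} is necessary. With $2n$ products, one could use the single system
\[
(X,MX,Y,MY)\in\operatorname{conv}\{(\Id,H,H^T,HH^T)\mid H\text{ is unstable}\}
\]
in unknown matrices $X,Y\in\R^{n\times n}$. A solution gives a convex combination with $M=\sum\lambda_iH_i$ and $MM^T=\sum\lambda_iH_iH_i^T$. Taking traces and using strict convexity, we get $H_i=M$ whenever $\lambda_i>0$. The system is thus solvable exactly when $M$ is unstable.
\end{Remark}

We turn to upper bounds. An interval in the face lattice of $C$ is \emph{Boolean of rank $s$} if it is isomorphic to the lattice of subsets of an $s$-element set. Modulo its lineality space, $C$ is the cone over a polytope, which we call its \emph{base}.

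\begin{Theorem}\label{upper}
Let $C$ be a polyhedral cone that is not a subspace, and put $f:=f(C)$.
\begin{enumerate}
\item[(i)] We have $f/2\le\kappa(C)\le f-1$.
\item[(ii)] If the face lattice is a disjoint union of $t$ Boolean intervals, then $\kappa(C)\le f/2+t-1$.
\item[(iii)] If the base of $C$ is a simple or simplicial polytope of dimension $k\ge1$, then
\[
\frac12\le\frac{\kappa(C)}{f}\le\frac12+2^{-k/2}.
\]
\end{enumerate}
Each upper bound is given by a list of linear systems that are all unsolvable exactly when $M$ is stable.
\end{Theorem}

\begin{proof}
The lower bounds are Theorem~\ref{main}. Let $[G,H]$ be a Boolean interval of rank $s\ge1$. The image of $H$ modulo $\spn G$ is a pointed cone of dimension $s$ with $s$ extreme rays. For a suitable basis of $\R^n$, the spans of the faces in $[G,H]$ are therefore the subspaces $V_S$, where $S$ runs through a cube of dimension $s$. By Lemma~\ref{reversal}, $2^{s-1}$ systems check that their determinants are nonzero and have one sign. In particular, one system does this for the two ends of an edge of the Hasse diagram.

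\textbf{(i)} Use the $f-1$ edges of a spanning tree of the Hasse diagram.

\textbf{(ii)} The intervals of positive rank require at most $f/2$ systems in total. Add $t-1$ edges of the Hasse diagram that connect the intervals to one another.

\textbf{(iii)} The face lattice of a simple polytope is dual to that of a simplicial one, so we may suppose that the base is simplicial. Let it have $t$ facets. A shelling partitions its proper faces, including the empty face, into $t$ Boolean intervals. If $h_i$ of these have rank $k-i$, then $h_i=h_{k-i}$ by the Dehn--Sommerville relations; see \cite[Chapter~8]{Z95}. Hence
\[
f-1=\sum_{i=0}^kh_i\,\frac{2^i+2^{k-i}}2\ge2^{k/2}t.
\]
Adding the top face as an interval of rank zero and applying (ii), we obtain $\kappa(C)\le f/2+t\le(1/2+2^{-k/2})f$.
\end{proof}

\section{Applications to Complementarity Problems over Isotone Projection Cones}

In this section $K=\cone\{b_1,\dots,b_n\}$ is \emph{latticial}, which means that its generators form a basis. Define $u_1,\dots,u_n$ by $\la u_j,b_i\ra=-\delta_{ij}$. The isotone projection cones are the latticial cones with $\la u_i,u_j\ra\le0$ for $i\ne j$; see \cite{H26}. At the reference solution we can write
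\[
\bar x=\sum_{i\in I^+}\alpha_ib_i,\qquad -F(\bar p,\bar x)=\sum_{i\in I^-}\beta_iu_i,
\]
with positive coefficients and disjoint index sets. Put $I^\bullet:=N\setminus(I^+\cup I^-)$ and $d:=|I^\bullet|$. Then
\[
C=V_{I^+}+\cone\{b_i\mid i\in I^\bullet\},\qquad
\mathcal V(C)=\{V_S\mid S\in Q^*\},\qquad Q^*:=Q(I^+,I^\bullet).
\]

Since $\la v,u_i\ra=-\xi_i$, the systems in \cite[Theorem~4.6]{H26} are precisely the systems \eqref{cube} with $\sigma=(1,\dots,1)$, one for each of the $3^d$ subcubes of $Q^*$. We call them the \emph{coderivative systems}. That theorem states, for an isotone projection cone, that the Aubin property holds if and only if none of them is solvable. The next result determines how far this list can be shortened.

\begin{Theorem}\label{exact}
Let $K$ be a latticial cone and let $d\ge1$. Then $\kappa(C)=2^{d-1}$. An optimal criterion consists of the systems \eqref{cube} with $A=I^+$, $L=I^\bullet$, and one sign vector from each pair $\pm\sigma$.
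\end{Theorem}

\begin{proof}
These systems form a criterion by Lemma~\ref{reversal}. Since $f(C)=2^d$, Theorem~\ref{main} shows that no shorter criterion exists.
\end{proof}

\begin{Remark}
The saving cannot come from a shorter formula for the coderivative of the projection $P_K$. By \cite[Theorem~3.9]{H26}, for an isotone projection cone the graph of $D^*P_K(\bar x-F(\bar p,\bar x))$ is linearly isomorphic to the product of a subspace and $d$ copies of
\[
\{(s,t)\in\R^2\mid st=0\ \text{ or }\ s,t\le0\}.
\]
This planar set contains $(2,0)$, $(0,2)$ and $(-1,-1)$, but no midpoint of two of them. Taking products gives $3^d$ points of the graph, no two of which lie in a convex subset of it. The graph is therefore not a union of fewer than $3^d$ convex sets.
\end{Remark}

One may also ask what can be gained by deletion alone. Call a family of coderivative systems \emph{sufficient} if $M$ is stable whenever all its members are unsolvable. Let $\tau(C)$ be the least size of a sufficient family.

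\begin{Theorem}\label{deletion}
Let $K$ be a latticial cone and let $d\ge2$.
\begin{enumerate}
\item[(i)] We have $\frac35(2^d-1)\le\tau(C)\le2^d-1$. In particular, $\tau(C)>\kappa(C)$ for $d\ge3$.
\item[(ii)] If $d\ge12$, then $\tau(C)\le(1-2^{-12})2^d-1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We identify coderivative systems with subcubes of $Q^*$. By Lemma~\ref{reversal}, the system of an edge is unsolvable exactly when the determinants at its ends have positive product.

\medskip\noindent\textbf{(i)}
The edges of a spanning tree of $Q^*$ give the upper bound. For the lower bound, let $\mathcal T$ be sufficient, and let each member of $\mathcal T$ distribute one unit of weight equally among its vertices. Consider the graph on $Q^*$ formed by the edges that belong to $\mathcal T$. A component with $c$ vertices receives weight at least $c-1$, which exceeds $3c/5$ when $c\ge3$.

A component with at most two vertices is a cube $Q_0=Q(A_0,L_0)$ with $|L_0|\le1$. At most one such component has $A_0=\emptyset$. Suppose that $A_0\ne\emptyset$, and let $\mathcal T_0$ consist of the cubes in $\mathcal T$ that meet $Q_0$ without being contained in it. For $Q=Q(A,L)\in\mathcal T_0$, the set $e(Q):=L\setminus L_0$ is nonempty. The weight that $Q$ gives to $Q_0$ is
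\[
|Q\cap Q_0|/|Q|=2^{-|e(Q)|}.
\]

We claim that every $\rho\in\{\pm1\}^N$ is constant on $e(Q)$ for some $Q\in\mathcal T_0$. Put
\[
w:=\sum_{i\in A_0}\rho_ib_i,\qquad r:=\sum_{i\notin A_0\cup L_0}\rho_iu_i,\qquad
M_\varepsilon:=M_{w,r}^T-\varepsilon ww^T .
\]
Then $(w,r)\in\Lambda_{V_S}$ exactly when $S\in Q_0$. For small $\varepsilon>0$, Lemma~\ref{boundary} shows that $\Delta_{V_S}(M_\varepsilon)$ is negative on $Q_0$ and positive on the nonempty set $Q^*\setminus Q_0$. Thus $M_\varepsilon$ is unstable. Some fixed $Q\in\mathcal T$ is therefore solvable along a sequence $\varepsilon\downarrow0$, and Lemma~\ref{reversal} gives $Q\in\mathcal T_0$.

A cluster point $v$ of unit solutions solves the system of $Q$ at $\varepsilon=0$. It satisfies $\la v,M_{w,r}v\ra=\sum\xi_i\eta_i\le0$, so $v=tw$ with $t\ne0$ by \eqref{psd}. For $i\in e(Q)$, the pair $(\xi_i,\eta_i)$ is then $(t\rho_i,0)$ or $(0,-t\rho_i)$. In both cases $\xi_i\ge0\ge\eta_i$ forces $\rho_i=\operatorname{sign}t$. This proves the claim.

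Now choose $\rho$ uniformly at random, as in Erd\H os's estimates for two-colorings \cite{E63}, and put $q:=\sum_{Q\in\mathcal T_0}2^{-|e(Q)|}$. The claim and the union bound give $q\ge1/2$. If $Q_0$ has two vertices, it thus receives weight at least $1+q\ge3/2$.

If $Q_0$ is an isolated vertex, then $|e(Q)|\ge2$ for all $Q\in\mathcal T_0$. By symmetry, with probability at least $1/2$ the vector $\rho$ is identically $+1$ on some $e(Q)$. Harris's inequality \cite{Ha60} states that decreasing events in a product of independent signs are positively correlated. Hence
\[
\frac12\ge\prod_{Q\in\mathcal T_0}\bigl(1-2^{-|e(Q)|}\bigr)\ge\Bigl(\frac34\Bigr)^{4q},
\]
where we used $1-x\ge(3/4)^{4x}$ on $[0,1/4]$. Since $(3/4)^{12}>2^{-5}$, it follows that $q>3/5$.

Every component with $c$ vertices therefore receives at least $3c/5$, except possibly one, which receives at least $c-1$. Summing gives $|\mathcal T|\ge\frac35(2^d-1)$. This exceeds $2^{d-1}$ for $d\ge3$.

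\medskip\noindent\textbf{(ii)}
Consider the sign patterns on $\{0,1\}^{12}$ that are positive where the last two coordinates are $00$ and negative where they are $11$. There are $2^{2048}$ of them. In each, both sign classes are connected, because every remaining vertex has a neighbor in each of the two prescribed layers.

Warren's theorem \cite[Theorem~3]{W68} states that $a$ real polynomials of degree at most $k$ in $s\le a$ variables have at most $(4eka/s)^s$ sign patterns without zeros. The principal minors of $12\times12$ matrices thus have at most
\[
\bigl(4e\cdot12\cdot2^{12}/144\bigr)^{144}<2^{1728}
\]
such patterns. We can therefore fix one of the patterns above, say $\pi$, that does not occur.

Partition $Q^*$ into $2^{d-12}$ parallel cubes of dimension $12$. In each, select spanning trees of the two sign classes of $\pi$. Then add $2^{d-12}-1$ edges connecting the cubes. The number of selected edges is
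\[
2^{d-12}(2^{12}-2)+2^{d-12}-1=(1-2^{-12})2^d-1 .
\]

Suppose that all their systems are unsolvable. In each cube, the principal minors of the matrix $R$ from the proof of Lemma~\ref{reversal} are nonzero and have constant sign on each class. Divided by the minor at the bottom vertex, they are the principal minors of a $12\times12$ Schur complement. Since $\pi$ does not occur, the two classes have the same sign. The connecting edges make this sign the same in all cubes, so $M$ is stable.
\end{proof}

We close with the cone used in \cite[Example~4.7]{H26}.

\begin{Example}
Let $K=\{x\in\R^3\mid x_1\ge x_2\ge x_3\ge0\}$, $\bar x=0$ and $F(\bar p,\bar x)=0$, so that $d=3$. With $s:=M^Tv$, we have
\[
\xi=(v_1-v_2,\ v_2-v_3,\ v_3),\qquad \eta=(s_1,\ s_1+s_2,\ s_1+s_2+s_3).
\]
There are $27$ coderivative systems. By Theorem~\ref{exact}, they can be replaced by the four systems
\[
\sigma_i\xi_i\ge0\ge\sigma_i\eta_i\quad(i=1,2,3),\qquad \sigma=(1,\pm1,\pm1).
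\]
By Theorem~\ref{main}, no three convex systems decide the Aubin property, even for rational Jacobians. By Theorem~\ref{deletion}, no four of the original $27$ are sufficient.
\end{Example}

\section{Conclusions}

For criteria in the sense of Definition~\ref{model}, the number of faces of a critical cone that is not a subspace determines the optimal length within a factor of two. For isotone projection cones with $d\ge1$ degenerate indices, the $3^d$ coderivative systems can be replaced by $2^{d-1}$ convex systems and by no fewer.

We have not determined $\kappa(C)$ exactly for general polyhedral cones, nor the best constants in Theorem~\ref{deletion}. It also remains open how the optimal length decreases when each system may use several products with the Jacobian. By Remark~\ref{products}, it falls to one when $2n$ products are allowed.

\end{document}
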